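# The Event Rate of Consensus with Exponentially Decaying Triggering Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of broadcasts of scalar integrator agents that transmit whenever their output error reaches $\sqrt{\alpha_i}\,e^{-\beta t/2}$. For small $\beta$ and long horizons $T\ll\beta^{-2}$, the bounds depend on the initial outputs modulo the initial thresholds. Consider any strongly connected digraph, with equal thresholds and output slopes in $[\varrho,K]$. If these residues are uniformly distributed, the expected event rate is, to leading order, at least $\varrho/6$ times the weighted mean in-degree. The saving over periodic sampling is then at most a factor $6K/\varrho$. For linear outputs on bounded-degree unit-weight digraphs with a spanning tree, a constant-factor limit holds for arbitrary $\alpha_i$ and horizons $T\le 2^n$, outside an exponentially small fraction of initial states. With a stationary leader, we determine the exact order of the event rate. If the followers are also symmetrically coupled and the residues are small, the long-run rate falls to $O(\beta)$.

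## 1 INTRODUCTION

Event-triggered versions of the consensus protocol [2] are meant to reduce communication [3]. A standard design lets each agent broadcast when its error reaches an exponentially decaying threshold. Seyboth et al. [4] introduced it for undirected graphs, and [5] treats linear agents on digraphs. Yi et al. [1] proved consensus for nonlinear outputs on digraphs under the threshold $\sqrt{\alpha_i}e^{-\beta_it/2}$, with all $\alpha_i,\beta_i>0$ free. They expected larger $\alpha_i$ and smaller $\beta_i$ to lengthen the inter-event times, and left the effect of these parameters open [1, Remark 4].

Existing analyses of this law exclude Zeno behavior or bound the inter-event times from below. They cannot tell whether communication is saved, a gap noted in the survey [6]. Comparisons with periodic sampling are known in other settings. Event triggering wins for one noisy integrator [7], but it cannot improve the $\ell_2$ gain of an optimal periodic controller at a smaller rate [9]. The closest result is that of Meister et al. [8]. They show that time triggering wins for many Brownian agents when each event impulsively resets the whole network to consensus, so that Laplacian dynamics play no role. Average inter-event times of a given linear loop can be computed numerically [10]. We know of no earlier lower bound on the number of events of the law in [1, 4] on general graphs.

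This paper proves such bounds, together with upper bounds. States are scalar, the output has slopes in $[\varrho,K]$, and the rate $\beta$ is common to all agents. Proposition 1 explains the last restriction. The contributions are as follows.

1. On strongly connected digraphs with equal thresholds, small $\beta$ and $1\ll T\ll\beta^{-2}$, the weighted event rate lies, to leading order, between $\varrho\sigma$ and $4K\bar d$. Here $\bar d$ is the weighted mean in-degree, and $\sigma$ is an explicit periodic function of the initial outputs with mean $\bar d/6$ (Theorem 1).
2. For linear outputs, unit weights and bounded degrees, the rate per agent is bounded below independently of the network size and of the $\alpha_i$, for most initial states (Theorem 2). On undirected graphs, over a wide range of accuracies, no common tuning with $\sqrt\alpha$ below a fixed fraction of the initial range improves on the worst-case order of periodic sampling (Corollary 1).
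3. With a leader, the event rate on the horizons of item 1 has the order of an arithmetic misalignment $\mu$. For symmetrically coupled followers and small $\mu$ and $\beta$, only $O(\mu^2/\beta^2+1+\beta T)$ events occur up to any time $T$ (Theorem 3).

A constant threshold confines the broadcasts to a lattice, and the resulting limit cycles are well known in single loops [11, 12]. Hysteretic consensus on a common lattice is studied in [13]. Our main observation is that, relative to a decaying threshold, the lattice offsets drift only at speed $O(\beta^2)$, because the closed loop cancels the first-order drift. The integral Lyapunov function is taken from [1, 14].

Section 2 gives the preliminaries, Section 3 the results and proofs, and Section 4 examples. Section 5 concludes.

**Notation.** $\|\cdot\|$ is the maximum norm, $\|\cdot\|_1$ is the sum norm, and $\mathbf 1$ is the vector of ones. The fractional part of $z$ is $\{z\}$. The function $B(z)=\{z\}(1-\{z\})$ is 1-periodic and 1-Lipschitz, with mean $1/6$. Constants $C$ may change from line to line.

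## 2 PRELIMINARIES

### 2.1 Algebraic Graph Theory

Let $\mathcal G$ be a digraph on $n\ge2$ agents, where $a_{ij}>0$ if agent $i$ receives from agent $j$, and $a_{ii}=0$. Its Laplacian is given by $(Lv)_i=\sum_ja_{ij}(v_i-v_j)$. If $\mathcal G$ has a directed spanning tree, then zero is a simple eigenvalue of $L$, and there is a unique $\xi\ge0$ with $\xi^\top L=0$ and $\xi^\top\mathbf 1=1$.

If $\mathcal G$ is strongly connected, then $\xi>0$. In that case put $\langle v,z\rangle=\sum_i\xi_iv_iz_i$ and
$$\bar d=\sum_i\xi_iL_{ii},\qquad Q(v)=\sum_{i,j}\xi_ia_{ij}(v_i-v_j)^2=2\langle v,Lv\rangle .$$
Let $\operatorname{Var}$ be the variance with respect to $\xi$, and let $\lambda>0$ be the largest number with $Q\ge2\lambda\operatorname{Var}$. For undirected graphs, $\lambda$ is the second smallest eigenvalue of $L$, and $\lambda\le2\bar d$. With unit weights, also $\lambda\ge n^{-2}$ [15].

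Agent $n$ is a *leader* if it has no in-neighbors and is the root of a spanning tree. The leading $(n-1)\times(n-1)$ block $F$ of $L$ is then a nonsingular M-matrix. Hence $F^{-1}\ge0$ [16], and $\pi=F^{-\top}\mathbf 1>0$.

**Lemma 1.** *If $|s_i|\le1$ and $s_iv_i=|v_i|$ for all $i<n$, then $\sum_i\pi_is_i(Fv)_i\ge\|v\|_1$.*

**Proof.** The off-diagonal entries of $F$ are nonpositive, so $s_i(Fv)_i\ge(F|v|)_i$. Now use $\pi^\top F=\mathbf 1^\top$. ∎

### 2.2 Multi-Agent Systems with Nonlinear Output

The agents are
$$\dot x_i=u_i,\qquad y_i=g(x_i),\qquad x_i\in\mathbb R. \tag{1}$$

**Assumption 1.** There are $0<\varrho\le K$ such that $\varrho\le\frac{g(s)-g(r)}{s-r}\le K$ for all $s\ne r$.

Saturated outputs are treated in Remark 2.

## 3 EVENT-TRIGGERED CONTROL

Let $w_i=g(\hat x_i)$ be the last output broadcast by agent $i$, and let $e_i=y_i-w_i$. The protocol and the triggering law of [1] are
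$$u=-Lw,\qquad t^i_{l+1}=\sup\big\{r\ge t^i_l:\ |y_i(t)-y_i(t^i_l)|\le\theta_i(t)\ \ \forall t\in[t^i_l,r]\big\}, \tag{2}$$
where $t^i_1=0$, $\theta_i(t)=c_ie^{-\beta_it/2}$ and $c_i=\sqrt{\alpha_i}$.

Thus $|e_i|\le\theta_i$ at all times. At an event, $w_i$ jumps by exactly $\pm\theta_i$ and $e_i$ is reset to zero. Since $g$ is Lipschitz, $x$ and $\dot y$ are bounded on bounded intervals, so events do not accumulate. The value $\nu=\xi^\top x$ is constant.

Let $N_i(T)$ count the events of agent $i$ in $(0,T]$, and let $N=\sum_iN_i$. We write $N(I)$ for the total count in an interval $I$.

Replacing $x$ by $(x-\nu\mathbf 1)/c$, $g$ by $(g(\nu+c\,\cdot)-g(\nu))/c$ and $c_i$ by $c_i/c$ changes neither the event times nor Assumption 1. To *normalize* means to use this to arrange $\nu=0$, $g(0)=0$ and $\max_ic_i=1$.

Rates $\beta_i$ chosen independently by the agents will usually be distinct. This is exponentially expensive, unless one broadcast hits the consensus value exactly.

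**Proposition 1.** *Let Assumption 1 hold, let $\mathcal G$ be strongly connected, and let $\delta=\frac12(\min_{j\ne1}\beta_j-\beta_1)>0$. Then either agent 1 has a last broadcast and it equals $g(\nu)$, or $\limsup_{T\to\infty}T^{-1}\ln N(T)\ge\delta$.*

**Proof.** Normalize, and suppose that $N(T)=O(e^{\delta'T})$ with $0<\delta'<\delta$. Put $\gamma=\beta_1/2+\delta-\delta'$. For $j\ne1$, summing the jumps after time $t$ shows that $w_j$, $y_j$ and $x_j$ converge with error $O(e^{-\gamma t})$. Since $\xi^\top x=0$, so do $x_1$ and $y_1$. As $\dot x\to-Ly(\infty)$, we have $Ly(\infty)=0$, and all limits are zero.

Integrating $\dot x_j$ for some $j$ with $a_{j1}>0$ gives $\int_{t-1}^tw_1=O(e^{-\gamma t})$. If $s<t$ were sufficiently late consecutive events of agent 1, then $|w_1|=|y_1(s)|\ge\theta_1(t)/2$ on $[s,t)$. For $t-s\le1$ this contradicts the bound on $y_1(s)$. For $t-s>1$ it contradicts the bound on the integral. So $w_1$ is eventually constant, and $e_1\to0$ shows that the constant is zero. ∎

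From now on $\beta_i=\beta=2b$. Put $\Gamma=\operatorname{diag}(c_i)$ and $(X,Y,W,E)=e^{bt}(x,y,w,e)$. Then $|E_i|\le c_i$ and $\dot X=bX-LW$. Let $k_i(t)$ be the number of upward jumps of $w_i$ in $(0,t]$ minus the number of downward jumps.

**Lemma 2.** *For all $t\ge0$,*
$$W(t)=W(0)+\Gamma k(t)+b\int_0^tW,\qquad L\int_0^tW=X(0)-X(t)+b\int_0^tX. \tag{3}$$

**Proof.** Between events $\dot W=bW$, and $W_i$ jumps by $\pm c_i$. The second identity is the integral of $\dot X=bX-LW$. ∎

### 3.1 Strongly Connected Digraphs

For equal thresholds, define
$$\sigma=\sum_{i,j}\xi_ia_{ij}\,B\Big(\frac{y_i(0)-y_j(0)}{\sqrt\alpha}\Big).$$

**Theorem 1.** *Consider (1)–(2) under Assumption 1. Let $\mathcal G$ be strongly connected, $\alpha_i=\alpha$, $\beta_i=\beta$ and $\|x(0)-\nu\mathbf 1\|\le R\sqrt\alpha$.*

*(i) There is $C=C(L,\varrho,K,R)$ such that, for all $\beta\le\varrho\lambda/8$ and $T\ge0$, we have $\|x(T)-\nu\mathbf 1\|\le C\sqrt\alpha e^{-\beta T/2}$ and*
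$$\varrho\sigma T-C(1+\beta T)^2\ \le\ \sum_i\xi_iN_i(T)\ \le\ 4K\bar d\,T+C(1+\beta T). \tag{4}$$

*(ii) If $\mathcal G$ is undirected, the lower bound holds for all $\beta\le\varrho\lambda$ with $C=C_0\sqrt{\bar d/\lambda}$, where $C_0$ depends only on $\varrho,K,R$.*

**Proof.** Normalize, so that $\alpha=1$. Put $G(s)=\int_0^sg$, $V=\sum_i\xi_iG(x_i)$ and $\mathcal V=e^{\beta t}V$.

*Step 1: boundedness.* We have $|\langle E,LW\rangle|\le\sum\xi_ia_{ij}|W_i-W_j|\le Q(W)/4+\bar d$. Hence
$$\dot{\mathcal V}=\beta\mathcal V-\langle W+E,LW\rangle\le\beta\mathcal V-\tfrac14Q(W)+\bar d. \tag{5}$$
Since $\xi^\top X=0$,
$$\mathcal V\le\langle X,Y\rangle=\tfrac12\sum_{i,j}\xi_i\xi_j(X_i-X_j)(Y_i-Y_j)\le\frac{\operatorname{Var}Y}{\varrho}\le\frac{Q(W)/\lambda+2}{\varrho}.$$
Thus $\dot{\mathcal V}\le-\varrho\lambda\mathcal V/8+\bar d+\lambda/2$, and $\mathcal V\le C$. As $G(s)\ge\varrho s^2/2$, also $\|X\|\le C$. Integrating (5) gives
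$$\int_0^TQ(W)\le4\bar dT+C(1+\beta T). \tag{6}$$

*Step 2: counting the events.* Let $D_i=\int_{\hat x_i}^{x_i}(g(s)-w_i)\,ds$. Assumption 1 gives $e_i^2/(2K)\le D_i\le e_i^2/(2\varrho)$, and $\dot D_i=e_iu_i$ between events. So $\Psi=\mathcal V-e^{\beta t}\sum_i\xi_iD_i$ satisfies $\dot\Psi=\beta\Psi-Q(W)/2$ between events. At an event of agent $i$, it increases by an amount in $[\xi_i/(2K),\xi_i/(2\varrho)]$. Therefore
$$\frac1K\sum_i\xi_iN_i(T)\le\int_0^TQ(W)+2\Big(\Psi(T)-\Psi(0)-\beta\int_0^T\Psi\Big)\le\frac1\varrho\sum_i\xi_iN_i(T). \tag{7}$$
Since $|\Psi|\le C$, (6) and (7) prove the upper bound in (4).

*Step 3: the lattice constraint.* Fix $i,j$, and let $z=W_i-W_j$ and $f=\{z\}$. The jumps of $z$ are integers, and $\dot z=bz$ between them. Hence $B(z(t))$ is locally Lipschitz, with derivative $bz(1-2f)$ almost everywhere. Since $z-f$ is an integer,
$$0\le(z-f)(z-f+1)=z^2+z(1-2f)-B(z).$$
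Let $S(t)=\sum\xi_ia_{ij}B(W_i-W_j)$, so that $S(0)=\sigma$. Summing and integrating the last inequality gives
$$\int_0^TQ(W)\ge\int_0^TS-\frac{S(T)-S(0)}b. \tag{8}$$
The first identity in (3) and the Cauchy–Schwarz inequality give
$$|S(t)-\sigma|\le b\,\Big(\bar d\;Q\Big(\int_0^tW\Big)\Big)^{1/2}. \tag{9}$$
The kernel of $L$ is spanned by $\mathbf 1$, so the second identity in (3) bounds the right-hand side by $Cb(1+bt)$. Thus (8) yields $\int_0^TQ(W)\ge\sigma T-C(1+bT)^2$. With (7), this proves (i).

*Step 4: undirected graphs.* Let $L^+$ be the pseudoinverse of $L$, and let $P=\frac12\langle X,L^+X\rangle$. We have
$$\langle X,Y\rangle\ge\varrho\langle X,X\rangle\ge2\varrho\lambda P,\qquad \langle X,E\rangle\le\tfrac\varrho4\langle X,X\rangle+\tfrac1\varrho.$$
For $\beta\le\varrho\lambda$ it follows that
$$\dot P=\beta P-\langle X,Y\rangle+\langle X,E\rangle\le-\tfrac14\langle X,Y\rangle+\tfrac1\varrho .$$
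Hence $P\le C_0/\lambda$ and $\beta\int_0^T\langle X,Y\rangle\le C_0(1+\beta T)$. Since $-1/(2\varrho)\le\Psi\le\langle X,Y\rangle$, the bracket in (7) is at least $-C_0(1+\beta T)$.

Finally, $Q^{1/2}$ is a seminorm and $Q(L^+X)=4P$. By (3), the right-hand side of (9) is at most $C_0b(1+bt)\sqrt{\bar d/\lambda}$. Now (7) and (8) give (ii). ∎

**Remark 1 (periodic sampling).** Suppose instead that agent $i$ broadcasts with period $\tau_i=\gamma/(KL_{ii})$, where $0<\gamma<1$. On each holding interval,
$$D_i\le\tfrac K2\Big(\int u_i\Big)^2\le\tfrac\gamma2\int\sum_ja_{ij}(w_i-w_j)^2.$$
The computation in Step 2 then gives $V(t)\le V(0)-\frac{1-\gamma}2\int_0^tQ(w)$. So $x$ is bounded, $u$ and $e$ are square integrable, and Barbalat's lemma gives $Q(y)\to0$. Periodic sampling thus achieves consensus at any weighted rate above $K\bar d$.

If the differences in the definition of $\sigma$ are uniformly distributed modulo one, then $\sigma$ has mean $\bar d/6$. For $1\ll T\ll\beta^{-2}$, the saving in the expected number of broadcasts is therefore at most a factor $(6+o(1))K/\varrho$. By (ii), this also holds at $\beta=\varrho\lambda$, over any fixed number of threshold halvings, on undirected graphs with $\bar d/\lambda\to\infty$.

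**Remark 2 (saturation).** Let $g$ be nondecreasing and locally Lipschitz, with the slope bounds holding only on $[-h,h]$, and let $|\nu|<h$. Then (i) holds for every $x(0)$ and all sufficiently small $\alpha$, with $C$ depending also on $g$, $x(0)$ and $\alpha$.

Indeed, the derivation of (5) gives $\dot V\le-Q(w)/4+\bar d\alpha$. On the invariant hyperplane, $V$ is proper, and both $V$ and $Q(y)$ vanish only at consensus. For small $\alpha$, the vectors $x$ and $\hat x$ therefore stay in $(-h,h)^n$ after a time $T_0$ independent of $\beta$. Moreover, $N(T_0)\le C$, and $S(T_0)=\sigma+O(\beta)$ by (3). The proof applies from $T_0$, since it does not need the initial error to vanish.

### 3.2 Directed Spanning Trees

For linear outputs, a volume argument covers arbitrary $\alpha_i$. It needs no relation between $\beta$ and the spectrum, and no bound on $x(0)$. A *cell* is a box $x^\circ+\Gamma[0,1)^n$. For $\Delta\ge1$, put $\eta=(2\cdot10^4\Delta^3)^{-1}$.

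**Theorem 2.** *Let $g(s)=s$. Let $\mathcal G$ have a directed spanning tree, unit weights, and in- and out-degrees at most $\Delta$. Let $\alpha_i>0$ be arbitrary, $\beta_i=\beta$, and*
$$3/\eta\le T\le\min\{\eta/\beta^2,\ 2^n\}.$$
*Then, in every cell, $N(T)>\eta nT$ for all $x(0)$ outside a set of relative volume at most $2^{-n}$.*

**Proof.** The hypotheses give $1/T+b+b^2T\le\eta$ and $b+1/T\le T^{-1/2}/2$.

*Step 1: there is $b'\in[b,b+1/T]$ with $|\det(L-b'I)|\ge(32\Delta^2)^{-n}$.* The eigenvalues of $L$ have modulus at most $2\Delta$, and the product of the nonzero ones is a nonzero integer. Let $\kappa$ of the nonzero ones have modulus below $T^{-1/2}$. Then $T^\kappa\le(2\Delta)^{2n}$.

The other nonzero eigenvalues $z$ satisfy $|z-b'|\ge|z|/2$, and the product of their moduli is at least one. The $\kappa$ small eigenvalues and the zero eigenvalue contribute a monic polynomial in $b'$ of degree $\kappa+1$. By the extremal property of Chebyshev polynomials, its modulus is at least $(4T)^{-\kappa-1}$ somewhere on $[b,b+1/T]$. At that point,
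$$|\det(L-b'I)|\ge4^{-n}T^{-\kappa}T^{-1}\ge(32\Delta^2)^{-n}.$$

*Step 2: few events force small inputs.* Suppose that $N(T)\le\eta nT$, and put $U_i=u_i/\theta_i$. Cut $[0,T]$ at the events of agent $i$, at those of its in-neighbors, and at the multiples of $1/b$. This gives $M_i$ pieces, where
$$\sum_iM_i\le n(1+bT)+(\Delta+1)N(T)\le3\Delta\eta nT.$$
On a piece $J$, the derivative $\dot e_i=u_i$ is constant and $\theta_i$ varies by a factor below 3. Since $|e_i|\le\theta_i$, we get $|U_i|\le6/|J|$ there. The Cauchy–Schwarz inequality gives $\int_0^T|U_i|^{1/2}\le\sqrt{6TM_i}$. Hence, at some $t\in[0,T]$,
$$\frac1n\sum_i|U_i(t)|^{1/2}\le\sqrt{18\Delta\eta}. \tag{10}$$

*Step 3: small inputs constrain the initial state.* Integrating the error dynamics gives
$$E(t)=b\int_0^tE-L\int_0^tW-\Gamma k(t).$$
Let $s=x(0)+\Gamma k(t)$. Apply $L$ to the first identity in (3) and eliminate $L\int W$. This gives $Ls-b\Gamma k=LW+bE-b^2\int_0^tE$. For $x(0)$ in the cell with corner $x^\circ$, we obtain
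$$(L-b'I)s+b'x^\circ=LW+bE-b^2\int_0^tE-(b'-b)\Gamma k-b'(x(0)-x^\circ)=:\Gamma r .$$
Here $|r_i|\le|U_i(t)|+2\eta+N_i(T)/T$. By (10) and concavity, $r$ belongs to
$$\mathcal B=\Big\{r:\ \sum_i|r_i|^{1/2}\le6n\sqrt{\Delta\eta}\Big\},\qquad \operatorname{vol}\mathcal B=\frac{4^n(6n\sqrt{\Delta\eta})^{2n}}{(2n)!}\le(267\Delta\eta)^n .$$
So $x(0)$ is congruent modulo $\Gamma\mathbb Z^n$ to a point of the fixed set $(L-b'I)^{-1}(\Gamma\mathcal B-b'x^\circ)$. Reduction modulo a lattice does not increase volume. By Step 1, such initial states occupy a fraction at most $(267\cdot32\,\Delta^3\eta)^n\le2^{-n}$ of the cell. ∎

Let $T_\varepsilon$ be the first time after which $\|x(t)-\nu\mathbf 1\|\le\varepsilon$ holds forever.

**Corollary 1.** *Let $g(s)=s$, and let $\mathcal G$ be connected and undirected, with unit weights and degrees at most $\Delta$. Let $\ell=\ln(1/\varepsilon)$ satisfy $\ln n\le\ell\le\eta/(132\lambda)$. For every common $\alpha\le1/16$ and every common $\beta>0$, some $x(0)\in[-1,1]^n$ has*
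$$N(T_\varepsilon)\ge\frac{\eta}{66}\cdot\frac{n\ell}{\lambda}.$$

**Proof.** Since $\lambda\ge n^{-2}$, the hypothesis forces $\varepsilon\le1/n\le10^{-3}$. Let $c=\sqrt\alpha$, and take $v$ with $Lv=\lambda v$ and $\|v\|_1=1$. Use the cell with $x_i^\circ=3/4$ if $v_i\ge0$ and $x_i^\circ=-1$ otherwise. Then $\zeta=v^\top x$ satisfies
$$\zeta(0)\ge\tfrac34,\qquad \zeta\le\|x-\nu\mathbf 1\|,\qquad \dot\zeta\ge-\lambda\zeta-\lambda ce^{-bt}.$$

Suppose first that $b\ge11\lambda$. Then $\zeta(t)\ge e^{-\lambda t}/2$, so $T_\varepsilon>t_1:=\ell/(2\lambda)$. After $t_1$, every jump and every error is at most $\varepsilon^{11/2}/4$. Hence
$$\sqrt\varepsilon/4\le\zeta(t_1)-\zeta(T_\varepsilon)\le(N(T_\varepsilon)+2)\,\varepsilon^{11/2}/4 .$$
Thus $N(T_\varepsilon)\ge\varepsilon^{-4}\ge n^3\ell\ge n\ell/\lambda$.

Now suppose that $b<11\lambda$, and put $T=\ell/(44\lambda)$. Then $T\ge3/\eta$, $\beta^2T\le11\lambda\ell\le\eta$ and $T\le n^4/44\le2^n$. Theorem 2 gives an initial state in the cell with $N(T)>\eta nT$.

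If $c\le\sqrt\varepsilon$, then $\zeta(T)\ge\frac34\varepsilon^{1/44}-c>\varepsilon$, so $T_\varepsilon>T$. If $c>\sqrt\varepsilon$, the threshold exceeds $\varepsilon^{3/4}>2\varepsilon$ on $[0,T]$, so no agent has two events in $(T_\varepsilon,T]$. In both cases, $N(T_\varepsilon)\ge N(T)-n\ge\frac23\eta nT$. ∎

**Remark 3.** In this setting, sampling with period $1/(2\Delta)$ needs at most $3\Delta\ell/\lambda+1$ broadcasts per agent. Chebyshev step lengths [17] need only $O(\sqrt{\Delta/\lambda}\,\ell)$, although they use spectral information and may cause large transients. On a large ring, every tuning covered by Corollary 1 costs $\Omega(n^2\ell)$ broadcasts per agent in the worst case, against $O(n\ell)$ for that time-triggered schedule.

### 3.3 Digraphs with a Leader

If agent $n$ is a leader, then $x_n\equiv\nu$, and it has no events after time zero. Define
$$\mu=\max_{i<n}\operatorname{dist}\Big(\frac{y_i(0)-y_n(0)}{\sqrt{\alpha_i}},\ \mathbb Z\Big).$$

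**Theorem 3.** *Consider (1)–(2) under Assumption 1. Let agent $n$ be a leader and $\beta_i=\beta$. Suppose that $c_i\le Rc_j$ and $|x_i(0)-\nu|\le Rc_i$ for all $i,j$. There are $\beta_0,\mu_0,C>0$, depending only on $L,\varrho,K,R$, such that the following hold for all $\beta\le\beta_0$ and $T\ge0$.*

*(i) We have $\|x(T)-\nu\mathbf 1\|\le C\max_ic_i\,e^{-\beta T/2}$ and*
$$C^{-1}\mu T-C(1+\beta T)^2\le N(T)\le C\mu T+C(1+\beta T)^2 .$$

*(ii) If $F$ is symmetric and $\mu\le\mu_0$, then*
$$N(T)\le C\big(\mu^2/\beta^2+1+\beta T\big).$$

**Proof.** Normalize, so that $1/R\le c_i\le1$. Restrict all vectors to the followers, so that $F$ replaces $L$.

*Step 1: events and the size of $W$.* The entries $X_i$ and $Y_i$ have the same sign. By Lemma 1, almost everywhere,
$$\frac d{dt}\sum_i\pi_i|X_i|\le b\sum_i\pi_i|X_i|-\varrho\|X\|_1+C.$$
For small $b$, the vectors $X$ and $W$ are therefore bounded by $C$.

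On an interval $J$ without events, each $e_i$ is monotone and $|\dot e_i|\ge\varrho|u_i|$. Hence
$$\varrho\int_J|(FW)_i|\le\Big|\int_J(\dot E_i-bE_i)\Big|\le2+b|J|.$$
Conversely, $|E_i|$ climbs from $0$ to $c_i$ before each event of agent $i$, and $|\dot E_i|\le b+K|(FW)_i|$. So, for every interval $I$ and every $T$,
$$\int_I\|W\|\le C\big(N(I)+1+b|I|\big),\qquad N(T)\le C\int_0^T(\|W\|+b). \tag{11}$$

*Step 2: the lower bound.* Let $m_i(0)$ be an integer nearest to $W_i(0)/c_i$. Put $m=m(0)+k$ and $q=W-\Gamma m$. By (3), $q$ is continuous, and
$$\dot q=bW,\qquad\|q(0)\|\le\mu,\qquad\|q(t)-q(0)\|\le Cb(1+bt). \tag{12}$$
Thus $\|W\|\ge\max_i\operatorname{dist}(q_i,c_i\mathbb Z)\ge\mu/R-Cb(1+bt)$. The lower bound in (i) follows from (11).

*Step 3: the upper bound.* Let $Z_i=X_i-e^{bt}g^{-1}(e^{-bt}q_i)$. This quantity has the sign of $Y_i-q_i=c_im_i+E_i$. Since $|E_i|\le c_i$,
$$m_iZ_i\ge0,\qquad K|Z_i|\ge|c_im_i+E_i|,\qquad|Z_i-X_i|\le|q_i|/\varrho. \tag{13}$$
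The derivative of $e^{-bt}q_i$ is $be^{-bt}c_im_i$. Hence $\dot Z=-F\Gamma m+O(b+\|q\|)$.

Almost everywhere, $\dot Z_i=0$ on the set $\{Z_i=0\}$. So $\frac d{dt}|Z_i|=s_i\dot Z_i$, where we may take $s_i=\operatorname{sgn}m_i$ if $m_i\ne0$ and $s_i=\operatorname{sgn}Z_i$ otherwise. Lemma 1 gives
$$\frac d{dt}\sum_i\pi_i|Z_i|\le-\|\Gamma m\|_1+C(b+\|q\|).$$
It follows that $\int_0^T\|W\|\le C+C\int_0^T(b+\|q\|)$. With (11) and (12), this proves (i).

*Step 4: events reduce the offset.* Now let $F$ be symmetric, hence positive definite. Put
$$\tilde q=q+bF^{-1}X,\qquad H=\tfrac12\tilde q^\top F\tilde q+\tfrac{b^2}2X^\top F^{-1}X .$$
Then $H\ge0$ and $C^{-1}\|q\|^2-Cb^2\le H\le C(\|q\|^2+b^2)$. Since $\dot{\tilde q}=b^2F^{-1}X$,
$$\dot H=b^2\big(2b\,X^\top F^{-1}X-X^\top\Gamma m\big). \tag{14}$$

Let $I=[t_1,t_2]$ be an interval on which $\|q\|\le\mu_1\le1/(2R)$. There, $\|W\|\ge\|q\|$ and $\|W\|\ge\|\Gamma m\|/2$.

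Of two consecutive events of agent $i$, at least one leaves $m_i\ne0$. Since $|\dot E_i|\le C$, we have $|E_i|\le c_i/2$ for a time $1/C$ after such an event. During that time the agent has no further event, and $m_iZ_i\ge c_i/(2K)$ by (13). Hence $\int_IZ^\top\Gamma m\ge C^{-1}N(I)-C$.

By (11) and (13), replacing $Z$ by $X$ changes this integral by at most $C\mu_1(N(I)+1+b|I|)$. Fix $\mu_1$ small enough to absorb the term in $N(I)$. Then (14) gives
$$H(t_2)-H(t_1)\le b^2\big(C+Cb|I|-C^{-1}N(I)\big). \tag{15}$$

*Step 5: the offset stays small.* Let $\mu\le\mu_0<\mu_1$. Suppose that $\|q\|$ first reaches $\mu_1$ at time $t_2$, and let $t_1$ be the last earlier time with $\|q\|=\mu_0$. By (11), $N(I)\ge C^{-1}\mu_0|I|-1-b|I|$.

If $b$ is small compared with $\mu_0$, then (15) gives $H(t_2)\le H(t_1)+Cb^2$. Hence $\mu_1^2\le C(\mu_0^2+b^2)$. This is false once $\mu_0$, and then $\beta_0$, are chosen small enough.

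So (15) holds on every interval $[0,T]$. Since $H(T)\ge0$ and $H(0)\le C(\mu^2+b^2)$, part (ii) follows. ∎

**Remark 4.** Taking $T$ to be a small multiple of $\mu/\beta^2$ in (i) shows that the term $\mu^2/\beta^2$ in (ii) has the right order.

## 4 EXAMPLES

The following examples, all with $g(s)=s$, are worked out analytically.

**The coefficient in (4) is sharp.** Let $n=2$, $a_{12}=3$, $a_{21}=1$, $\alpha=1$ and $x_1(0)-x_2(0)=f\in(0,1)$. Then $\xi=(1/4,3/4)$ and $\sigma=\frac32f(1-f)$. Fix $T$ and let $\beta\to0$. In the limit, $w_1-w_2$ alternates between $f$ and $f-1$, with holding times $1/(3f)$ and $1/(3(1-f))$. Agent 2 is silent, since $|e_2|\le1/3$. Hence $\sum_i\xi_iN_i(T)=\sigma T+O(1)$.

**A larger threshold can cost far more events.** Take one follower, with unit weight and $x_1(0)-\nu=1$. For $\alpha_1=1$ we have $\mu=0$, and Theorem 3 gives $N(1/\beta)\le C$. For $\alpha_1=4$ we have $\mu=1/2$, and $N(1/\beta)\ge1/(C\beta)-C$. Thus the monotonicity in $\alpha_i$ expected in [1, Remark 4] fails by an unbounded factor.

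**The horizon $\beta^{-2}$ is sharp.** Let $n=2$, $a_{12}=a_{21}=1$ and $\alpha=1$. By symmetry both agents broadcast together, and $\dot x_1=-2(w_1-\nu)$. This is the equation of a single follower. Fix a small $x_1(0)-\nu>0$. Then $\sigma>0$, but Theorem 3(ii) gives $N(T)\le C(\beta^{-2}+\beta T)$. So the lower rate in (4) fails once $T$ is a large multiple of $\beta^{-2}$.

## 5 CONCLUSION

Under the assumptions of Theorems 1 and 2, exponentially decaying thresholds typically save at most a constant factor over periodic sampling on horizons below $\beta^{-2}$. With a leader, the event rate on those horizons is set by the misalignment of the initial outputs. For symmetrically coupled followers, a small misalignment decays by itself and the long-run rate is $O(\beta)$.

We have not determined the event rate beyond time $\beta^{-2}$ for large misalignments, for nonsymmetric followers, or for general leaderless networks. Vector outputs with a Euclidean threshold also remain open, because their broadcasts do not lie near a lattice.
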